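# An Empirical Bernstein Inequality for Dependent Data in Hilbert Spaces with Sharp Constants and Optimal Mixing Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for a mixing process are usually obtained from blocks so long that, with high probability, all of them behave independently. We show that shorter blocks suffice, by coupling them with independent blocks so that the number of mismatches has a rapidly decaying tail. This leads to a dimension-free empirical Bernstein inequality for bounded, possibly non-stationary processes in a Hilbert space, which strengthens the one of Mirzaei, Maurer, Kostic and Pontil. Its slow term has asymptotically sharp constants, and the confidence level multiplies only the largest eigenvalue of the covariance. Its fast term has optimal order under geometric, sub-geometric and polynomial mixing. The method also replaces the factor $(\ln n)^2$ by $\ln n$ in the Bernstein inequalities of Merlevède, Peligrad and Rio and of Banna, Merlevède and Youssef.

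## 1 Introduction

Many guarantees for learning from a single trajectory reduce to one question. We observe dependent vectors $X_1,\dots,X_n$ in a real separable Hilbert space $\mathcal H$, with $\|X_t\|\le c$. How far is their average $\bar X$ from $\mu=\mathbb E\bar X$? The answer should use the observed variability of the data, since the true variance is rarely known.

Mirzaei, Maurer, Kostic and Pontil [1, Theorem 3] gave such an answer for stationary $\beta$-mixing processes. If $n=2m\tau$, $\delta<2/e$ and $\delta_\tau=\delta-2(m-1)\beta(\tau)>0$, then with probability at least $1-\delta$

$$
\|\bar X-\mu\|\le\sqrt{\frac{2\tau\widehat V_\tau}{n}\Big(1+2\ln\frac4{\delta_\tau}\Big)}+\frac{22c\tau}{n}\ln\frac4{\delta_\tau}.\tag{1}
$$

Here $\widehat V_\tau$ is the sample variance of the averages over blocks of length $\tau$, computed separately for odd and even blocks and then averaged.

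Both terms of (1) can be improved in order of magnitude. In the slow term, $\ln(1/\delta)$ multiplies the trace of the covariance, whereas for Gaussian vectors it multiplies only the top eigenvalue. In the fast term, the confidence level is paid for twice, because $\delta_\tau>0$ forces $\tau$ to grow as $\delta$ decreases. Under geometric mixing this makes (1) vacuous once $\ln(1/\delta)$ is of order $\sqrt n$. We remove both losses.

**Previous Work.** Empirical Bernstein bounds go back to [2, 3]. Sharp versions are known for vectors with constant conditional mean [4] and for independent operators [5], but these settings exclude general mixing processes. Recent empirical bounds for dependent data require regeneration [6], or hold beyond an unknown sample size [7]. To our knowledge, (1) is the best empirical bound available in our setting.

Among non-empirical bounds under geometric mixing, the standard Bernstein inequalities have a fast term of order $(\ln n)^2\ln(1/\delta)/n$, for scalars [8] and for matrices [9]. Adamczak [10] obtained a single logarithm for Markov chains and showed that it is needed. Slower mixing rates are treated, for scalars, in [11, 12]. For independent vectors, bounds involving the top eigenvalue follow from Talagrand's inequality [13].

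Our proofs build on several known ideas: the coupling and blocking of Berbee [14] and Yu [15], Hoffmann-Jørgensen's squaring of a tail probability at a stopping time [16], Janson's averaging over a fractional cover [17], and overlapping batch means [18]. Gaps arranged on dyadic scales appear in [8]. Their positions there are fixed in advance, while ours are placed at stopping times.

**Contributions.** **1)** We prove a coupling theorem that controls the whole tail of the number of mismatched blocks. **2)** We derive an empirical Bernstein inequality that implies (1) for $\delta\le1/2$, needs no stationarity, and improves both terms. **3)** We show that its leading constants and the order of its fast term are optimal among bounds of this form. **4)** We obtain Bernstein inequalities with a single $\ln n$ for geometrically strongly mixing vectors and geometrically $\beta$-mixing matrices.

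## 2 Theoretical results

We first refine the method of blocks. We then state the inequalities, discuss their optimality and outline the proofs.

### 2.1 Mixing coefficients and a refined method of blocks

Write $\|P-Q\|_{\rm TV}=\sup_B|P(B)-Q(B)|$ and let $\mathcal L$ denote a law. The $\beta$-mixing coefficients are

$$
\beta(k)=\sup_j\big\|\mathcal L(X_{\le j},X_{\ge j+k})-\mathcal L(X_{\le j})\otimes\mathcal L(X_{\ge j+k})\big\|_{\rm TV}.
$$

Restricting $B$ to rectangles gives the strong mixing coefficients $\alpha(k)\le\beta(k)$.

An *$(N,p)$-coupling* of $Y_1,\dots,Y_m$ is a sequence of independent variables $Y_k^*$, on an extension of the probability space, such that $\mathcal L(Y_k^*)=\mathcal L(Y_k)$ and

$$
\Pr\big\{\#\{k:Y_k\ne Y_k^*\}>N\big\}\le p .
$$

The classical method of blocks uses $N=0$. Allowing a few mismatches lets us square the failure probability repeatedly.

**Theorem 1.** *Let $Y_1,\dots,Y_m$ take values in standard Borel spaces and have $\beta$-mixing coefficients at most $b(\cdot)$. Put $N_0=0$ and $p_0=(m-1)b(1)$.*

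*(i) Given positive integers $g_1,g_2,\dots$, define*

$$
N_j=2N_{j-1}+g_j,\qquad p_j=p_{j-1}^2+2m^2b(g_j).
$$

*There is one sequence $Y^*$ that is an $(N_j,p_j)$-coupling for every $j\ge0$.*

*(ii) For every integer $g\ge1$ there is a $\big(2g,\ p_0^2+\frac{m-1}{g}b(g)\big)$-coupling.*

**Corollary 1.** *Let $m\le n$, $0<\gamma\le1$ and $b(g)\le(3n)^{-4g^\gamma}$. For every $x>0$ there is an $(N,e^{-x})$-coupling, with $N=3x/2$ if $\gamma=1$ and $N=C_\gamma(x/\ln 3n)^{1/\gamma}$ if $\gamma<1$.*

Constants such as $C_\gamma$ depend only on their subscript and may change between statements.

We apply these results to overlapping blocks. Fix integers $\tau,q\ge1$ and put

$$
I_k=\{(k-q)\tau+1,\dots,k\tau\}\cap\{1,\dots,n\},\qquad n_k=|I_k|,\qquad Y_k=\sum_{t\in I_k}X_t,
$$

discarding empty blocks. Each time index lies in exactly $q$ blocks, so

$$
qn(\bar X-\mu)=\sum_k(Y_k-\mathbb EY_k).\tag{2}
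$$

Sort the indices $k$ into families $\mathcal K_0,\dots,\mathcal K_q$ by their residue modulo $q+1$, and let $m$ be the size of the largest family. Consecutive blocks of a family have $\tau$ time points between them. Hence $m\le n$, $(m-1)\tau\le n$, and Theorem 1 applies to each family with

$$
b(g)=\beta(g\tau).
$$

We call $(N,p)$ *admissible* if every family $(Y_k)_{k\in\mathcal K_r}$ has an $(N,p)$-coupling. The case $q=1$ gives the odd and even blocks of [1].

### 2.2 Bernstein inequalities for vector-valued processes

Let $\Gamma_r=\sum_{k\in\mathcal K_r}\operatorname{Cov}(Y_k)$. With $\|\cdot\|$ denoting the operator norm, define

$$
V=\frac1{qn}\sum_{r=0}^q\operatorname{tr}\Gamma_r,\qquad W=\frac1{qn}\sum_{r=0}^q\|\Gamma_r\|.
$$

Throughout, $L=\ln(1/\delta)$ and

$$
G_\delta(v,w)=\min\Big\{\sqrt v+\sqrt{2wL},\ \sqrt{2v\ln(2/\delta)}\Big\}.
$$

**Theorem 2.** *Let $\|X_t\|\le c$ for all $t$, let $(N,p)$ be admissible, and let $0<\delta\le1/2$. With probability at least $1-\delta-(q+1)p$,*

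$$
\|\bar X-\mu\|\le\sqrt{\frac{1+1/q}{n}}\;G_\delta(V,W)+\frac{2c(q+1)\tau}{n}\Big(\sqrt{2L}+\frac L3+N\Big).
$$

To make this bound empirical, set

$$
\hat\mu_r=\frac{\sum_{k\in\mathcal K_r}n_kY_k}{\sum_{k\in\mathcal K_r}n_k^2},\qquad
\widehat\Gamma_r=\sum_{k\in\mathcal K_r}(Y_k-n_k\hat\mu_r)^{\otimes2},
$$

with $\widehat\Gamma_r=0$ for an empty family. Define $\widehat V,\widehat W$ like $V,W$, with $\widehat\Gamma_r$ in place of $\Gamma_r$. Our main result is the following.

**Theorem 3.** *In the setting of Theorem 2, let $0<\eta\le\delta$ and $\Lambda=\ln(2(q+1)/\eta)$. With probability at least $1-\delta-\eta-(q+1)p$,*

$$
\|\bar X-\mu\|\le\sqrt{\frac{1+1/q}{n}}\;G_\delta(\widehat V,\widehat W)+\frac{2c(q+1)\tau}{n}\,(4\Lambda+3N).\tag{3}
$$

To recover (1), take $q=1$, $N=0$, $p=(m-1)\beta(\tau)$, and both confidence parameters equal to $\delta_\tau/2$. Then $\widehat V=\frac{m-1}{m}\tau\widehat V_\tau$, and the radius in (3) is at most

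$$
\sqrt{\frac{4\tau\widehat V_\tau}{n}\ln\frac4{\delta_\tau}}+\frac{16c\tau}{n}\ln\frac8{\delta_\tau}.
$$

For $\delta_\tau\le1/2$ this is smaller than the radius in (1) on every sample. The improvements in order come from $\widehat W$ and from taking $N>0$.

**Corollary 2.** *Let $\|X_t\|\le c$, $0<\eta\le\delta\le1/2$ and $\theta\ge1$. With probability at least $1-\delta-2\eta$,*

$$
\|\bar X-\mu\|\le\sqrt{\frac{1+1/q}{n}}\;G_\delta(\widehat V,\widehat W)+\frac{c(q+1)R}{n}
$$

*in each of the following cases.*

*(a) $\beta(k)\le e^{-k/\theta}$ for $k\ge\theta$, with $\tau=\lceil4\theta\ln3n\rceil$ and $R=17\tau\Lambda$.*

*(b) $\beta(k)\le e^{-(k/\theta)^\gamma}$ for $k\ge\theta$, where $0<\gamma<1$, with $\tau=\lceil\theta(4\ln3n)^{1/\gamma}\rceil$ and $R=C_\gamma\theta\big(\Lambda(\ln3n)^{1/\gamma}+\Lambda^{1/\gamma}\big)$.*

*(c) $\beta(k)\le\theta k^{-\kappa}$, where $\kappa>0$, with $\tau=\lceil(\theta ne^{\Lambda/2})^{1/(\kappa+1)}\rceil$ and $R=C_\kappa(\theta ne^{\Lambda})^{1/(\kappa+1)}$.*

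In (a) and (b) the block length no longer depends on the confidence level. For fixed $q,\theta$ and $\eta=\delta$, the fast terms multiplied by $n/c$ have the following orders.

| $\beta(k)$ | Inequality (1) | Corollary 2 |
|---|---|---|
| $e^{-k}$ | $L\ln n+L^2$ | $L\ln n$ |
| $e^{-k^\gamma}$ | $L(\ln n)^{1/\gamma}+L^{1+1/\gamma}$ | $L(\ln n)^{1/\gamma}+L^{1/\gamma}$ |
| $k^{-\kappa}$ | $L\,(n/\delta)^{1/(\kappa+1)}$ | $(n/\delta)^{1/(\kappa+1)}$ |

The last column cannot be improved, even for scalars and with a larger constant in the slow term.

**Proposition 1.** *Fix $A,\varepsilon>0$, an integer $q$, and one of the mixing conditions of Corollary 2. Take $\tau$ as given there for $\eta=\delta$. Suppose that*

$$
\Pr\Big\{|\bar X-\mu|\le A\sqrt{\widehat VL/n}+R/n\Big\}\ge1-\delta
$$

*for all stationary $\{0,1\}$-valued processes satisfying that condition. Then, with implied constants depending only on the fixed parameters:*

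- *In cases (a) and (b), with $\gamma=1$ in (a), $R\gtrsim L(\ln n)^{1/\gamma}+L^{1/\gamma}$ for large $n$ and $\ln16\le L\le n^{\gamma-\varepsilon}$.*
- *In case (c), $R\gtrsim(n/\delta)^{1/(\kappa+1)}$ for all sufficiently small $\delta$ with $(\theta n/(8\delta))^{1/(\kappa+1)}\le n/2$.*

We turn to the slow term.

**Proposition 2.** *Let $(X_t)_{t\in\mathbb Z}$ be bounded and stationary, with $\sum_k\beta(k)<\infty$, and put $\Sigma=\sum_{k\in\mathbb Z}\operatorname{Cov}(X_0,X_k)$. Fix $\delta\le1/2$. The parameters of Theorem 3 can be chosen from $n$ and $\beta$ alone so that $\eta+(q+1)p\to0$ and $\sqrt n$ times the radius in (3) converges in probability to*

$$
G_\delta(\operatorname{tr}\Sigma,\|\Sigma\|)\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\|\Sigma\|L}.
$$

Neither constant on the right can be lowered. Apply the central limit theorem to independent vectors uniform on $\{\pm d^{-1/2}\}^d$. Letting $d\to\infty$ shows that the coefficient $1$ is needed, and taking $d=1$, $\delta\to0$ shows the same for the $2$.

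The corresponding limit for (1) is $\sqrt{2\operatorname{tr}\Sigma\,(1+2\ln(4/\delta))}$, which is about $4.42\sqrt{\operatorname{tr}\Sigma}$ at $\delta=0.05$. Ours is then at most $2.72\sqrt{\operatorname{tr}\Sigma}$, and it approaches $\sqrt{\operatorname{tr}\Sigma}$ as $\operatorname{tr}\Sigma/\|\Sigma\|$ grows.

Finally, if one accepts the trace and larger constants, strong mixing is enough.

**Theorem 4.** *Let $\|X_t\|\le c$ and $\alpha(k)\le e^{-k/\theta}$ for $k\ge\theta\ge1$. Take $q=1$ and $\tau=\lceil4\theta\ln3n\rceil$. For $x\ge1$, with probability at least $1-2e^{-x}$,*

$$
\|\bar X-\mu\|\le15\sqrt{\frac{Vx}{n}}+\frac{48\,c\tau x}{n}.
$$

*With probability at least $1-6e^{-x}$, the same holds with $\widehat V$ in place of $V$ and $968$ in place of $48$.*

For real variables, $V\le\sup_i\big(\operatorname{Var}X_i+2\sum_{j>i}|\operatorname{Cov}(X_i,X_j)|\big)$, which is the variance parameter of [8]. So Theorem 4 replaces $(\ln n)^2$ in the tail bound of [8, Theorem 2], and $\ln n\,\ln\ln n$ in that of [8, Theorem 1], by $\ln n$.

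### 2.3 Proofs

***Sketch of proof*** (complete arguments are in the supplementary material). For Theorem 1 we read the blocks in order. Each block is maximally coupled with a variable independent of the blocks read so far. When this coupling fails, we jump ahead and never read the blocks we have skipped. Successive failures trigger jumps of lengths

$$
g_1,\ g_2,\ g_1,\ g_3,\ g_1,\ g_2,\ g_1,\ g_4,\dots
$$

After $2^{j-1}$ failures comes a jump of length $g_j$, and then the pattern repeats. By mixing, what follows is nearly an independent new run. Thus $2^j$ failures are about as unlikely as two independent runs with $2^{j-1}$ failures each.

For independent blocks, the entropy method applied to a smoothed norm gives a moment generating function bound involving the top eigenvalue. Hölder's inequality combines the $q+1$ families in (2) without a union bound in the slow term. An upper confidence bound on $\|\Gamma_r\|$ requires estimating the variance in only one deterministic direction, so no dimension enters. Each mismatched block changes a sum by at most $2cq\tau$.

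## 3 Applications

**Covariance estimation.** Let $\phi$ be the feature map of a kernel with $K(z,z)\le c$, and let $(Z_t)$ be a mixing process. Theorem 3 with $X_t=\phi(Z_t)^{\otimes2}$ gives a Hilbert–Schmidt confidence ball for the time-averaged covariance operator. Since $\langle X_s,X_t\rangle=K(Z_s,Z_t)^2$, the radius is computable from the kernel matrix. Indeed, $\operatorname{tr}\widehat\Gamma_r$ and $\|\widehat\Gamma_r\|$ are the trace and top eigenvalue of the Gram matrix of the residuals $Y_k-n_k\hat\mu_r$.

The coupling also applies to the operator norm.

**Corollary 3.** *Let $X_t$ be centered self-adjoint $d\times d$ matrices with $\|X_t\|_{\rm op}\le c$, with mixing rate and $\tau$ as in Corollary 2(a). Put $v^2=\max_I|I|^{-1}\|\mathbb E(\sum_{t\in I}X_t)^2\|_{\rm op}$, where $I$ ranges over intervals, and $x=\ln((4d+2)/\delta)$. With probability at least $1-\delta$,*

$$
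\Big\|\sum_{t=1}^nX_t\Big\|_{\rm op}\le2\sqrt{2nv^2x}+8c\tau x .
$$

*Proof.* Take $q=1$. For either family, the matrix Bernstein inequality [19] gives $\|\sum_k Y_k^*\|_{\rm op}\le\sqrt{2nv^2x}+\frac23c\tau x$ with probability at least $1-2de^{-x}$. By Corollary 1, the mismatches contribute at most $3c\tau x$ with probability at least $1-e^{-x}$. Add the two families. ∎

For norm-bounded matrices, this replaces the factor $(\ln n)^2$ of [9] by $\ln n$.

**Learning dynamical systems.** For a stationary process, let $\mathcal R(T)=\mathbb E\|\phi(Z_{t+1})-T^*\phi(Z_t)\|^2$ be the operator regression risk studied in [1], and let $\widehat{\mathcal R}$ be its empirical version. Let $\epsilon_0,\epsilon_1,\epsilon_2$ be the radii (3) for the sequences $\|\phi(Z_{t+1})\|^2$, $\phi(Z_t)\otimes\phi(Z_{t+1})$ and $\phi(Z_t)^{\otimes2}$. Their mixing coefficients at lag $k$ are at most that of $Z$ at lag $k-1$. Expanding the square shows that, when the three bounds hold,

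$$
|\mathcal R(T)-\widehat{\mathcal R}(T)|\le\epsilon_0+2\|T\|_{\rm HS}\,\epsilon_1+\|TT^*\|_{\rm HS}\,\epsilon_2
$$

for all Hilbert–Schmidt operators $T$ at once, including those chosen from the data.

## 4 Conclusion

Tolerating a few mismatched blocks lowers the cost of mixing to its optimal order. Together with overlapping blocks and an estimate of the top eigenvalue, it gives an empirical Bernstein inequality with sharp leading constants. As in [1], an upper bound on the mixing coefficients must be supplied. Our limiting radius is a sub-Gaussian bound and not the exact Gaussian quantile. We do not know whether the sharp constants persist under strong mixing alone.

---

# Supplementary Material

## A Concentration for dependent, non-stationary sequences

### A.1 Vector-valued concentration for independent variables

**Lemma 1.** *Let $Y_k$ be independent with values in a ball of $\mathcal H$ of diameter $D$. Put $S=\sum_k(Y_k-\mathbb EY_k)$, $\Gamma=\operatorname{Cov}(S)$ and $\psi(\lambda)=\lambda^2/(2(1-\lambda D/3))$. For $0<\lambda<3/D$,*

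$$
\ln\mathbb Ee^{\lambda\|S\|}\le\lambda\sqrt{\operatorname{tr}\Gamma}+\big(\sqrt{\|\Gamma\|}+D\big)^2\psi(\lambda),\tag{4}
$$

$$
\ln\mathbb Ee^{\lambda\|S\|}\le\ln2+\psi(\lambda)\operatorname{tr}\Gamma .\tag{5}
$$

*Proof.* For independent centered Hilbert-valued $\xi_k$, the Pinelis–Sakhanenko inequality (see [20, Section 3]) states that

$$
\mathbb E\cosh\Big(\lambda\Big\|\sum_k\xi_k\Big\|\Big)\le\prod_k\mathbb E\big(e^{\lambda\|\xi_k\|}-\lambda\|\xi_k\|\big).
$$

Since $e^{\lambda u}-\lambda u\le1+u^2\psi(\lambda)$ for $0\le u\le D$, this gives (5).

For (4) we recall the entropy argument of [21]. Let $\mathbb E_k$ and $\operatorname{Var}_k$ act on the $k$-th variable only. Suppose that a bounded $f$ satisfies $f-\mathbb E_kf\le D$ and $\sum_k\operatorname{Var}_kf\le\nu$ everywhere. Tilting the $k$-th law by $e^{sf}$, $s\ge0$, gives $f$ a variance of at most $e^{sD}\operatorname{Var}_kf$. Tensorization of entropy therefore yields

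$$
\operatorname{Ent}(e^{\lambda f})\le\nu\,\mathbb Ee^{\lambda f}\int_0^\lambda se^{sD}\,ds .
$$

By Herbst's argument,

$$
\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\nu\,\frac{e^{\lambda D}-1-\lambda D}{D^2}\le\nu\psi(\lambda).\tag{6}
$$

We may assume $a=\sqrt{\operatorname{tr}\Gamma}>0$. Let $h$ be the Huber function, equal to $(a^2+\|x\|^2)/(2a)$ for $\|x\|\le a$ and to $\|x\|$ otherwise. Then

$$
\|x\|\le h(x)\le\frac{a^2+\|x\|^2}{2a}.
$$

The gradient $\nabla h(x)$ is the projection of $x/a$ onto the unit ball. So $h$ is $1$-Lipschitz and $\nabla h$ is $(1/a)$-Lipschitz. The function $f=h(S)$ therefore satisfies $\|S\|\le f$, $\mathbb Ef\le a$ and $f-\mathbb E_kf\le D$.

Fix values $(y_k)$, let $s$ be the corresponding value of $S$, and put $u=\nabla h(s)$. On the ball, the map $z\mapsto h(s+z-y_k)-\langle u,z\rangle$ is $(D/a)$-Lipschitz. Its variance at $z=Y_k$ is thus at most $(D/a)^2\operatorname{tr}\operatorname{Cov}(Y_k)$. By Minkowski's inequality,

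$$
\Big(\sum_k\operatorname{Var}_kf\Big)^{1/2}\le\sqrt{\langle u,\Gamma u\rangle}+\frac Da\sqrt{\operatorname{tr}\Gamma}\le\sqrt{\|\Gamma\|}+D .
$$

Now (6) gives (4). ∎

### A.2 Empirical bounds

We consider one family and drop the index $r$.

**Lemma 2.** *Let $Y_k$ be independent with $\|Y_k\|\le cn_k\le D/2$. Each of the following holds with probability at least $1-e^{-\Lambda}$:*

$$
\sqrt{\operatorname{tr}\Gamma}\le\sqrt{\operatorname{tr}\widehat\Gamma}+D\big(\sqrt{2\Lambda}+\tfrac12\big),\qquad
\sqrt{\|\Gamma\|}\le\sqrt{\|\widehat\Gamma\|}+D\big(\sqrt{2\Lambda}+\tfrac12\big).
$$

*Moreover, changing at most $N$ of the $Y_k$ within their balls changes $\sqrt{\operatorname{tr}\widehat\Gamma}$ and $\sqrt{\|\widehat\Gamma\|}$ by at most $D\sqrt N$.*

*Proof.* The map from $(Y_k)$ to the residuals $e_k=Y_k-n_k\hat\mu$ is an orthogonal projection. Both square roots are seminorms of $(e_k)$ bounded by $(\sum\|e_k\|^2)^{1/2}$. This proves the last claim.

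Let $f=\operatorname{tr}\widehat\Gamma=\min_x\sum_k\|Y_k-n_kx\|^2$ and $h_k=n_k^2/\sum_ln_l^2$. By independence,

$$
\mathbb Ef\ge\sum_k(1-h_k)\operatorname{tr}\operatorname{Cov}(Y_k)\ge\operatorname{tr}\Gamma-D^2/4 .\tag{7}
$$

This settles the case of a single block. Otherwise, let $f_{-k}$ and $\hat\mu_{-k}$ be the minimum and the minimizer with block $k$ omitted, and put $d_k=Y_k-n_k\hat\mu_{-k}$. Since $\|\hat\mu_{-k}\|\le c$, we have $\|d_k\|\le D$. The leave-one-out identities of least squares give

$$
e_k=(1-h_k)d_k,\qquad f=f_{-k}+(1-h_k)\|d_k\|^2 .
$$

Thus $\Delta_k:=f-\inf_{y_k}f=\|e_k\|\|d_k\|$ satisfies $\Delta_k\le D^2$ and $\sum_k\Delta_k^2\le D^2f$. Under these two conditions, [3, Theorem 7] states that

$$
\Pr\{\mathbb Ef-f>t\}\le\exp\big(-t^2/(2D^2\mathbb Ef)\big).
$$

Hence $\sqrt{\mathbb Ef}\le\sqrt f+D\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$. With (7), this is the first inequality.

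For the second, apply the first to the scalars $\langle u,Y_k\rangle$, where $u$ is a unit top eigenvector of $\Gamma$, and use $\langle u,\widehat\Gamma u\rangle\le\|\widehat\Gamma\|$. ∎

### A.3 Mixing and coupling

**Proof of Theorem 1(i).** Let $Q_k=\mathcal L(Y_k)$. For $I\subseteq\{1,\dots,k-1\}$, let $P_{k,I}$ be the conditional law of $Y_k$ given $Y_I=(Y_i)_{i\in I}$, and put

$$
\rho_{k,I}=\frac{d(P_{k,I}\wedge Q_k)}{dP_{k,I}}\in[0,1].
$$

The spaces are standard Borel, so we may fix versions that are jointly measurable in $Y_I$ and the argument. Let $U_1,\dots,U_m$ be independent uniform variables on $[0,1]$, independent of $Y$.

*Step 1: the scan.* The scan started at $s$ first visits $s$. On visiting $k$, with $I$ the set of indices it has visited before, it *rejects* if $U_k>\rho_{k,I}(Y_k)$ and *accepts* otherwise. After an acceptance it moves to $k+1$. After its $i$-th rejection it moves to $k+g_{\nu(i)+1}$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. It stops on passing $m$.

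The *record before $k$* consists of the set of visited indices below $k$, the values of $Y$ at those indices, and $U_s,\dots,U_{k-1}$. The record determines whether $k$ is visited.

For a deterministic $I$, the event that the visited set below $k$ equals $I$ depends only on $Y_I$ and these uniform variables. Since $U$ is independent of $Y$, on that event

$$
\mathcal L(Y_k\mid\text{record before }k)=P_{k,I}.\tag{8}
$$

*Step 2: the independent sequence.* Run the scan from $s=1$, and define $Y_k^*$ as follows, using new independent randomness for each draw.

- If $k$ is accepted, set $Y_k^*=Y_k$.
- If $k$ is rejected, draw $Y_k^*$ from the normalization of $(Q_k-P_{k,I})^+$.
- If $k$ is not visited, draw $Y_k^*$ from $Q_k$.

By (8), the law of $Y_k^*$ given the record before $k$ and the earlier draws is $Q_k$. These data determine $Y^*_1,\dots,Y^*_{k-1}$, so the $Y_k^*$ are independent with the required laws.

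The $i$-th rejection and its jump cause at most $g_{\nu(i)+1}$ mismatches. With fewer than $2^j$ rejections, the number of mismatches is therefore at most

$$
\sum_{i=1}^{2^j-1}g_{\nu(i)+1}=\sum_{l=1}^j2^{j-l}g_l=N_j .
$$

Let $\pi_j$ be the maximum over $s$ of the probability that the scan from $s$ rejects at least $2^j$ times. It remains to prove $\pi_j\le p_j$.

The first rejection occurs at $k$ with probability at most $\mathbb E\|P_{k,\{s,\dots,k-1\}}-Q_k\|_{\rm TV}$. This is zero for $k=s$ and at most $b(1)$ otherwise. Hence $\pi_0\le p_0$.

*Step 3: comparing two acceptance rules.* Let $P,P',Q$ be probability measures, and let $\rho,\rho'$ be $[0,1]$-valued versions of $d(P\wedge Q)/dP$ and $d(P'\wedge Q)/dP'$. We claim that

$$
\int|\rho-\rho'|\,dP\le2\|P-P'\|_{\rm TV}.\tag{9}
$$

Take densities $f,f',h$ of $P,P',Q$ with respect to a common measure. Almost everywhere,

$$
f(\rho-\rho')=(f\wedge h-f'\wedge h)-(f-f')\rho' .
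$$

Both $f\wedge h-f'\wedge h$ and $(f-f')\rho'$ lie between $0$ and $f-f'$. So $f|\rho-\rho'|\le|f-f'|$, and integration gives (9).

*Step 4: squaring.* Fix $s$ and $j\ge1$, and write $g=g_j$. Let $A_t$ be the event that the scan from $s$ makes its $2^{j-1}$-th rejection at $t$. On $A_t$ it jumps to $t+g$.

Start a second scan at $t+g$, using the same $Y$ and $U$. Let $B_t$ be the event that it rejects at least $2^{j-1}$ times. The event $A_t$ depends on $(Y_i,U_i)_{i\le t}$ and $B_t$ depends on $(Y_i,U_i)_{i\ge t+g}$. Adjoining independent uniform variables does not increase the mixing coefficients, and the $A_t$ are disjoint. Therefore

$$
\sum_t\Pr(A_t\cap B_t)\le\pi_{j-1}^2+m\,b(g).\tag{10}
$$

We have $\nu(2^{j-1}+i)=\nu(i)$ for $0<i<2^{j-1}$. So on $A_t$, the two scans visit the same indices from $t+g$ onwards, until either their decisions differ or both have made $2^{j-1}$ rejections there. If $A_t$ holds, $B_t$ fails, and the first scan rejects at least $2^j$ times, then their decisions first differ at some commonly visited $k\ge t+g$.

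Fix such a pair $t,k$. Let $T$ be the record of the first scan before $t+1$, with visited set $I$. Let $T'$ be the record of the second scan before $k$, with visited set $I'$. The argument for (8) gives

$$
\mathcal L(Y_k\mid T,T')=P_{k,I\cup I'},\qquad\mathcal L(Y_k\mid T')=P_{k,I'} .
$$

A first disagreement at $k$ requires $U_k$ to lie between $\rho_{k,I\cup I'}(Y_k)$ and $\rho_{k,I'}(Y_k)$. By (9), this has probability at most $2\,\mathbb E\|P_{k,I\cup I'}-P_{k,I'}\|_{\rm TV}$.

The last expectation is the total variation distance between $\mathcal L(T,T',Y_k)$ and the law obtained by drawing $(T,T')$ and then drawing the third coordinate from $P_{k,I'}$. Now $T$ is a function of $(Y_i,U_i)_{i\le t}$, and $(T',Y_k)$ is a function of $(Y_i,U_i)_{i\ge t+g}$. Hence each of these two laws is within $b(g)$ of $\mathcal L(T)\otimes\mathcal L(T',Y_k)$. The pair $t,k$ thus contributes at most $4b(g)$.

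There are at most $m(m-1)/2$ pairs. Together with (10), this gives

$$
\pi_j\le\pi_{j-1}^2+m\,b(g)+2m(m-1)b(g)\le\pi_{j-1}^2+2m^2b(g_j),
$$

and induction completes the proof. ∎

**Proof of Theorem 1(ii).** Run the construction above and let $\sigma$ be its first rejection. If there is none, $Y^*=Y$. Otherwise keep $Y^*_k$ for $k\le\sigma$. Given $\sigma$ and these variables, the later outputs have law $\bigotimes_{k>\sigma}Q_k$. We may replace them by any continuation with the same conditional law.

For each positive multiple $t$ of $g$ with $t+g\le m$, Berbee's lemma [14] provides a copy $\widetilde Y^t$ of $Y_{\ge t+g}$ that is independent of $Y_{\le t}$ and differs from $Y_{\ge t+g}$ with probability at most $b(g)$. We build it from $Y$ and new randomness, so it is independent of $Y_{\le t}$ and the randomness of the scan jointly. With further new randomness, apply part (i) with $j=0$ to $\widetilde Y^t$. This gives a sequence $\widetilde Y^{t*}$ with independent coordinates.

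Now let $t$ be the first multiple of $g$ with $t\ge\sigma$. Draw $Y_k^*$ afresh from $Q_k$ for $\sigma<k<t+g$, and use $\widetilde Y^{t*}$ for $k\ge t+g$. This continuation has the required conditional law.

More than $2g$ mismatches can arise in only two ways. Some Berbee copy may differ from its original, which has probability at most $\frac{m-1}{g}b(g)$. Or a rejection may occur and $\widetilde Y^{t*}\ne\widetilde Y^t$ for the selected $t$, which by independence has probability at most $p_0^2$. ∎

**Proof of Corollary 1.** Take $g_j=\lceil2^{(j-1)/\gamma}\rceil$. For $j\ge1$,

$$
2m^2b(g_j)\le\tfrac29(3n)^{2-2^{j+1}}\le\tfrac14(3n)^{-2^j}.
$$

By induction, $p_j\le\frac12(3n)^{-2^j}$. Let $j\ge0$ be the least integer with $2^j\ln3n\ge x$, so that $p_j\le e^{-x}$. If $j=0$ we are done. Otherwise $2^{j-1}<x/\ln3n$.

For $\gamma<1$,

$$
N_j\le2\cdot2^{(j-1)/\gamma}\sum_{i\ge0}2^{i(1-1/\gamma)}\le C_\gamma(x/\ln3n)^{1/\gamma}.
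$$

For $\gamma=1$ we may assume $x\le n$, since there are at most $n$ mismatches. Then $2^j\le3n$, so $N_j=j2^{j-1}\le x/\ln2\le3x/2$. ∎

### A.4 Concentration for dependent variables

**Proof of Theorem 2.** Put $D=2cq\tau$, $v=\frac{qn}{q+1}V$ and $w=\frac{qn}{q+1}W$. Thus $v$ and $w$ are the averages over $r$ of $\operatorname{tr}\Gamma_r$ and $\|\Gamma_r\|$. Realize the couplings of all families on one probability space and define

$$
\bar S=\frac1{q+1}\sum_{r=0}^q\Big\|\sum_{k\in\mathcal K_r}(Y_k^*-\mathbb EY_k)\Big\|.
$$

Outside an event of probability at most $(q+1)p$, every family has at most $N$ mismatches. Then (2) gives

$$
\|\bar X-\mu\|\le\frac{q+1}{qn}\,(\bar S+DN).\tag{11}
$$

Whatever the dependence between the families, Hölder's inequality and Lemma 1 yield

$$
\ln\mathbb Ee^{\lambda\bar S}\le\min\big\{\lambda\sqrt v+(\sqrt w+D)^2\psi(\lambda),\ \ln2+v\psi(\lambda)\big\}.
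$$

By Chernoff's method, $\bar S$ exceeds each of the numbers

$$
\sqrt v+(\sqrt w+D)\sqrt{2L}+\frac{DL}3,\qquad\sqrt{2v\ln(2/\delta)}+\frac D3\ln\frac2\delta
$$

with probability at most $\delta$. Both are deterministic, so the same is true of the smaller one. Since $\frac13\ln2\le\sqrt{2L}$, with probability at least $1-\delta$ we have

$$
\bar S\le G_\delta(v,w)+D\big(\sqrt{2L}+L/3\big).\tag{12}
$$

Substitute this in (11). ∎

**Proof of Theorem 3.** Put $x=\sqrt{2L}$ and $y=\sqrt{2\Lambda}$, and define $\hat v,\hat w$ from $\widehat V,\widehat W$ as above. Apply Lemma 2 to $Y^*$ in every family. This costs probability $2(q+1)e^{-\Lambda}=\eta$.

On the event used for (11), the last claim of Lemma 2 lets us pass from $Y^*$ to $Y$. Minkowski's inequality over $r$ then gives

$$
\sqrt v\le\sqrt{\hat v}+D\big(y+\tfrac12+\sqrt N\big),\qquad\sqrt w\le\sqrt{\hat w}+D\big(y+\tfrac12+\sqrt N\big).
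$$

Since $\sqrt{2\ln(2/\delta)}\le1+x$, it follows from (12) that $\bar S+DN\le G_\delta(\hat v,\hat w)+DF$, where

$$
F=x+\frac{x^2}6+N+(1+x)\big(y+\tfrac12+\sqrt N\big).
$$

Use $(1+x)y\le\frac12y^2+\frac12(1+x)^2$ and $(1+x)\sqrt N\le2N+\frac18(1+x)^2$ to get

$$
F\le3N+\tfrac12y^2+\tfrac{19}{24}x^2+\tfrac{11}4x+\tfrac98 .
$$

Now $y^2\ge x^2+2\ln4\ge x^2+\frac{11}4$, and $\frac{17}{24}x^2-\frac{11}4x+3>0$ for all $x$. So the last three terms sum to at most $\frac32y^2$. Hence $F\le3N+2y^2=3N+4\Lambda$, and (11) gives (3). ∎

**Proof of Corollary 2.** It suffices to find an admissible pair with $p\le2e^{-\Lambda}$ and $2\tau(4\Lambda+3N)\le R$.

In (a) and (b) we have $\beta(g\tau)\le(3n)^{-4g^\gamma}$, and Corollary 1 with $x=\Lambda$ provides such a pair.

In (c), use Theorem 1(ii) with $g=\lceil e^{\Lambda/(2\kappa+2)}\rceil$. Since $(m-1)\tau\le n$,

$$
p_0\le\theta n\tau^{-\kappa-1}\le e^{-\Lambda/2},\qquad\frac{m-1}g\beta(g\tau)\le\theta n(g\tau)^{-\kappa-1}\le e^{-\Lambda}.
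$$

Finally, $N=2g$, $\Lambda\le(2\kappa+2)g$ and $g\tau\le4(\theta ne^\Lambda)^{1/(\kappa+1)}$. ∎

### A.5 Strong mixing

Here we apply the squaring argument directly to the partial sums.

**Lemma 3.** *Let $Z_1,\dots,Z_m$, $m\le n$, be centered Hilbert-valued variables with $\|Z_k\|\le D$ and strong mixing coefficients $\alpha_Z(g)\le(3n)^{-4g}$. For $x\ge1$, with probability at least $1-e^{-x}$,*

$$
\Big\|\sum_kZ_k\Big\|\le10\sqrt{x\sum_k\mathbb E\|Z_k\|^2}+12Dx .
$$

*Proof.* We may assume $x\le n$. Fix $\lambda>0$ and define

$$
s(i,u)=\sum_{k=i}^u\mathbb E\|Z_k\|^2,\qquad F(i,u)=\Big\|\sum_{k=i}^uZ_k\Big\|-\lambda s(i,u),\qquad\pi(z)=\max_i\Pr\Big\{\max_{u\ge i}F(i,u)>z\Big\}.
$$

We first bound $\pi$ at one point. For bounded Hilbert-valued variables, [22] gives

$$
|\mathbb E\langle\xi,\zeta\rangle-\langle\mathbb E\xi,\mathbb E\zeta\rangle|\le10\,\alpha(\sigma(\xi),\sigma(\zeta))\,\|\xi\|_\infty\|\zeta\|_\infty .
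$$

Let $E_k=\mathbb E[Z_k\mid Z_{<k}]$. Taking $\zeta=Z_k$ and $\xi=E_k/\|E_k\|$, with $\xi=0$ when $E_k=0$, gives $\mathbb E\|E_k\|\le10D\alpha_Z(1)$. By Markov's inequality, $\Pr\{\sum_k\|E_k\|>D\}\le10/81<1/8$.

Let $M_u=\sum_{k=i}^u(Z_k-E_k)$. The Hájek–Rényi–Chow inequality [23] for the submartingale $\|M_u\|^2$ gives

$$
\Pr\Big\{\exists u:\|M_u\|\ge\frac8\lambda+\lambda s(i,u)\Big\}\le\sum_{u\ge i}\frac{\mathbb E\|Z_u\|^2}{(8/\lambda+\lambda s(i,u))^2}\le\int_0^\infty\frac{dz}{(8/\lambda+\lambda z)^2}=\frac18 .
$$

Thus $\pi(z_0)\le1/4$ for $z_0=8/\lambda+D$.

Next let $z\ge0$, and let $t$ be the first index with $F(i,t)>z$. By the triangle inequality, $F(i,u)\le z+gD$ for $u<t+g$, and $F(i,u)\le z+gD+F(t+g,u)$ for $u\ge t+g$. Summing over the values of $t$ and using the definition of $\alpha_Z$ gives

$$
\pi(2z+gD)\le\pi(z)^2+m\,\alpha_Z(g).
$$

Take $g_j=\lceil2^j/\ln3n\rceil$ and $z_j=2z_{j-1}+g_jD$. Then $m\,\alpha_Z(g_j)\le e^{-2^j}/27$, so by induction $\pi(z_j)\le\frac12\,2^{-2^j}$. Also

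$$
z_j\le2^j\big(z_0+D+Dj/\ln3n\big).
$$

The least $j$ with $2^j\ln2\ge x$ satisfies $2^j\le3x\le3n$, and so $z_j\le3x(8/\lambda+4D)$. Therefore, with probability at least $1-e^{-x}$,

$$
\Big\|\sum_kZ_k\Big\|\le\lambda s(1,m)+24x/\lambda+12Dx .
$$

Optimize over the deterministic parameter $\lambda$. ∎

**Proof of Theorem 4.** Apply Lemma 3 to $Y_k-\mathbb EY_k$ in both families, with $D=2c\tau$. With probability at least $1-2e^{-x}$,

$$
n\|\bar X-\mu\|\le10\sqrt x\,\big(\sqrt{\operatorname{tr}\Gamma_0}+\sqrt{\operatorname{tr}\Gamma_1}\big)+24Dx .\tag{13}
$$

The first claim follows by the Cauchy–Schwarz inequality.

For the second, fix a nonempty family. Put $\mu_r=\mathbb E\hat\mu_r$, $\xi_k=\|Y_k-n_k\mu_r\|^2\in[0,D^2]$ and $M=\sum_k\mathbb E\xi_k\ge\operatorname{tr}\Gamma_r$. By Lemma 3, with probability at least $1-e^{-x}$,

$$
M\le\sum_k\xi_k+10D\sqrt{Mx}+12D^2x,\qquad\text{hence}\qquad\sqrt M\le\Big(\sum_k\xi_k\Big)^{1/2}+14D\sqrt x .
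$$

With $A^2=\sum_kn_k^2$, we have $\sum_k\xi_k=\operatorname{tr}\widehat\Gamma_r+\Delta^2$, where

$$
\Delta=A\|\hat\mu_r-\mu_r\|=\Big\|\sum_k\frac{n_k}A(Y_k-\mathbb EY_k)\Big\|.
$$

We always have $\Delta\le2cA$. Lemma 3 gives $\Delta\le5D\sqrt x+12D\tau x/A$ with probability at least $1-e^{-x}$. Since $\min\{2cA,\,12D\tau x/A\}\le D\sqrt{12x}$, it follows that $\Delta\le9D\sqrt x$.

Thus $\sqrt{\operatorname{tr}\Gamma_r}\le\sqrt{\operatorname{tr}\widehat\Gamma_r}+23D\sqrt x$ for both families, with probability at least $1-4e^{-x}$. Substitution in (13) turns the last term into $484Dx=968c\tau x$. ∎

## B Optimality

### B.1 The fast term

**Proof of Proposition 1.** Let $\bar\beta$ be the assumed mixing bound, truncated at $1$, and let $\delta\le1/16$. Take independent Bernoulli($\pi$) variables $(\xi_t)_{t\in\mathbb Z}$ and an integer $1\le\ell\le n/2$, and set

$$
X_t=\max(\xi_{t-\ell+1},\dots,\xi_t).
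$$

This process is stationary, and $\beta(k)=0$ for $k\ge\ell$. For $k<\ell$, resampling the $\xi$'s shared by past and future shows that $\beta(k)\le2\ell\pi$. The mixing condition therefore holds whenever $2\ell\pi\le\bar\beta(\ell)$. In that case $\ell\pi/2\le\mu\le\ell\pi$.

*No run is observed.* Take $\pi=L/(4n)$. If $2\ell\pi\le\bar\beta(\ell)$, the sample is identically zero with probability $(1-\pi)^{n+\ell-1}\ge e^{-3L/4}>\delta$. On that event $\widehat V=0$ and the error equals $\mu$. Hence

$$
\ell L\le2n\bar\beta(\ell)\quad\Longrightarrow\quad R\ge\ell L/8 .\tag{14}
$$

*One long run is observed.* Take $\pi=4\delta/n$. Consider the event that exactly one of $\xi_{2-\ell},\dots,\xi_n$ equals $1$ and that its index lies in $[1,n-\ell+1]$. Its probability is at least $2\delta(1-6\delta)>\delta$. On it, $\bar X-\mu\ge3\ell/(4n)$ and

$$
\widehat V\le\frac1{qn}\sum_kY_k^2\le\frac{q\tau\ell}n .
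$$

Since $A\sqrt{q\tau\ell L}\le\ell/4+A^2q\tau L$, we obtain

$$
8\ell\delta\le n\bar\beta(\ell)\quad\Longrightarrow\quad R\ge\ell/2-A^2q\tau L .\tag{15}
$$

In cases (a) and (b), for large $n$, (14) applies with $\ell=\lfloor\theta(\frac\varepsilon2\ln n)^{1/\gamma}\rfloor$. It gives $R\gtrsim L(\ln n)^{1/\gamma}\asymp\tau L$. Next, (15) applies with $\ell=\lfloor\theta L^{1/\gamma}\rfloor\le n/8$. It gives $L^{1/\gamma}\lesssim R+\tau L\lesssim R$.

In case (c), apply (15) with $\ell=\lfloor(\theta n/(8\delta))^{1/(\kappa+1)}\rfloor$. Here $\tau L/\ell\lesssim L\delta^{1/(2\kappa+2)}$, which tends to $0$ with $\delta$, uniformly in $n$. ∎

### B.2 The slow term

**Proof of Proposition 2.** Since $\beta$ is non-increasing and summable, $k\beta(k)\to0$. Take $\tau=\lceil\sqrt n/q^2\rceil$, $\eta=1/q$, $N=0$ and $p=(m-1)\beta(\tau)$. For fixed $q$,

$$
(q+1)p\le(q+1)q^4\,\tau\beta(\tau)\to0 .
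$$

This remains true if $q\to\infty$ slowly enough, with $q^2\le\sqrt n$. Then $\eta\le\delta$ for large $n$, the fast term is $O(\ln q/(q\sqrt n))$, and $D=2cq\tau=o(\sqrt n)$.

The trace norm of $\operatorname{Cov}(X_0,X_k)$ is at most $2c^2\beta(|k|)$ for $k\ne0$. So a full block has covariance $q\tau(\Sigma+o(1))$ in trace norm. Each family contains $n/((q+1)\tau)+O(1)$ full blocks and at most two shortened ones, whose covariances have trace at most $D^2=o(n)$. Therefore $\Gamma_r/n\to\Sigma$ in trace norm, uniformly in $r$.

With probability tending to one, $Y=Y^*$ in every family, so we may compute the statistics from $Y^*$. With $Z_k=Y_k^*-n_k\mu$,

$$
\widehat\Gamma_r=\sum_{k\in\mathcal K_r}Z_k^{\otimes2}-\frac{(\sum_kn_kZ_k)^{\otimes2}}{\sum_kn_k^2}.
$$

The subtracted operator is positive, with expected trace at most $D^2$. The first sum has mean $\Gamma_r$. Its variance in Hilbert–Schmidt norm and the variance of its trace are both at most

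$$
\sum_k\mathbb E\|Z_k\|^4\le D^2\operatorname{tr}\Gamma_r=o(n^2).
$$

So $\mathbb E|\operatorname{tr}\widehat\Gamma_r-\operatorname{tr}\Gamma_r|$ and $\mathbb E\|\widehat\Gamma_r-\Gamma_r\|$ are $o(n)$, uniformly in $r$. Averaging over $r$ gives $\widehat V\to\operatorname{tr}\Sigma$ and $\widehat W\to\|\Sigma\|$ in probability. The claim follows from the continuity of $G_\delta$. ∎
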